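\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\LR}{\mathrm{CR}_{\mathrm{loc}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Analysis of Competitive Algorithms\\ for Multi-Agent Ski-Rental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ introduced a multi-agent ski-rental problem with a discounted group pass. Their main result gives, state by state, optimal deterministic and randomized policies for three competitive ratios. This paper replaces their six analyses by two short arguments. Both rest on the fact that no agent can obtain a pass for less than the per-capita price of a joint purchase. The lower bounds therefore apply directly to asymmetric policies, with no symmetry lemma, induction or linear program.

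The printed statements need corrections. Their formulas concern runs in which the state does not change again, and can fail for the maximum over all instances. Deterministic optimality needs an integer threshold, and two randomized formulas are wrong in general. We prove the corrected statements and justify each correction by a counterexample. For the maximum over all instances, we show that symmetric randomized policies lose nothing and determine the optimal ratios up to a discretization error.
\end{abstract}

\section{Introduction}

In the ski-rental problem~\cite{KMRS,KMMO}, a skier pays $1$ per day until she buys a pass for $B$, and does not know when she will stop skiing. Wang, Sun, Beyhaghi, Lui, Hajiesmaili and Wierman~\cite{W} consider $M$ skiers who may also share a group pass of price $G$. The skiers leave at different times, and the departures seen so far form the \emph{state}.

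The main result of~\cite{W} is that, in each state, the agents do best to buy together on an explicit deterministic or random day. It is stated for the overall (OV), state-dependent (SD) and individual rational (IND) competitive ratios, in their Theorems~6--8 and 11--13. The proof first argues that symmetric policies dominate asymmetric ones. In the randomized case this step eliminates rows and columns of a linear program and then inducts on the number of agents. Each objective is then optimized separately. We show that the first step can be omitted and that the three objectives can be treated at once.

\subsection{Contributions}

$\blacktriangleright$ Section~\ref{sec:model} describes a state and an objective by four numbers: the current day $n$, a sunk cost $s$, a pass price $b$ and a break-even day $T$. It also distinguishes the \emph{local} ratio, which the calculations of~\cite{W} evaluate, from the maximum over all instances, which appears in their definition.

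\noindent$\blacktriangleright$ Sections~\ref{sec:det} and~\ref{sec:rand} give the main result: the optimal local ratios among all policies, symmetric or not (Table~\ref{tab}). The complete proof is Appendix~\ref{app:main}.

\noindent$\blacktriangleright$ Section~\ref{sec:all} treats the maximum over all instances. Under that reading the result of~\cite{W} is false, already for three agents. We prove that its randomized symmetry claim survives, and that the local ratios are within $2/b$ of the true optima. The proof of the main result does not use this section.

\begin{table}[ht]
\centering
\caption{The theorems of~\cite{W} as statements about the local ratio, for integer $T$.}\label{tab}
\smallskip
\begin{tabular}{|r|l|l|}
\hline
 & Deterministic (our Theorem~\ref{thm:det}) & Randomized (our Theorem~\ref{thm:rand})\\ \hline
OV & Thm.~6 proved & Thm.~11 proved if $T=b$, corrected if $T<b$\\ \hline
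SD & Thm.~7 proved & Thm.~12 proved\\ \hline
IND & Thm.~8 proved, one tie corrected & Thm.~13 proved if $n=0$, corrected if $n>0$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Overview of technical ideas.}
When $k$ agents remain, a pass costs its holder at least $b=\min\{G/k,B\}$, whatever the others do. Lower bounds can thus be proved one agent at a time. Against a deterministic policy, each agent leaves as soon as it has bought. Against a randomized policy, the season ends after each day with probability $1/b$, and then every plan costs every agent at least $b$ in expectation.

\subsection{Related Works}

\textbf{Ski-rental problems.}
Our tools are classical. Stopping the skier just after a purchase goes back to Karlin et al.~\cite{KMRS}, and the distribution that equalizes the ratio over all horizons to Karlin et al.~\cite{KMMO}. Using a memoryless horizon in Yao's principle~\cite{Yao} is folklore. Section~\ref{sec:all} uses the randomly scaled threshold of Karlin, Kenyon and Randall~\cite{KKR}. It also turns purchase probabilities into a policy with one uniform variable, as in Lotker, Patt-Shamir and Rawitz~\cite[Lemma~3.3]{LPR}.

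\noindent\textbf{Several agents or items.}
Wu et al.~\cite{Wu21,Wu22} and Li et al.~\cite{Li} study ski rental with several items. The closest work is~\cite{W}, to which the model, benchmarks, thresholds and original formulas are due. That paper uses an exponential horizon, after its symmetry lemma, for an asymptotic lower bound. We observe that the geometric version is exact in every state and needs no such lemma. Our Proposition~\ref{prop:sym} extends an averaging identity for two homogeneous agents in~\cite[Appendix~B]{W}. We know of no other proof of the results of~\cite{W}. No cited result is assumed below.

\section{Model Formulation for Multi-Agent Ski-Rental}\label{sec:model}

Let $M,B,G$ be positive integers with $B<G<MB$. Agent $m$ is active on days $1,\dots,N_m$. For the analysis, agents are ranked so that $N_1\le\dots\le N_M$.

\noindent\textbf{Decisions and policies.}
Each day, a policy sees who is active. Every active agent without a pass then rents for $1$, buys an individual pass for $B$, or joins a group purchase, whose participants split $G$ equally. A randomized policy is a distribution over deterministic ones, and the instance is fixed before the draw. A policy is \emph{symmetric} if the active agents always take the same action. To \emph{buy together} means that they all buy the cheaper kind of pass.\footnote{This is what the proofs in~\cite{W} charge. The pseudocode there instead chooses the group pass whenever the threshold is below $B$.}

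\noindent\textbf{States.}
In state $\{N_j\}_{j\le\ell}$, day $n=N_\ell$ has ended ($n=0$ if $\ell=0$) and nobody has bought. The $k=M-\ell\ge1$ \emph{remaining} agents have $N_m>n$. Put
\[
S=\sum_{j\le\ell}N_j,\qquad \beta_j=\min\Big\{\frac{G}{M-j},B\Big\},\qquad b=\beta_\ell .
\]
An instance is \emph{flat} if all remaining agents have the same horizon $N$.

\subsection{Benchmarks and Competitive Ratios}

The three benchmarks of~\cite{W} are
\[
\text{OV: }\min\Big\{G,\sum_{m}\min\{N_m,B\}\Big\},\quad
\text{SD: }S+\min\Big\{G,\sum_{m>\ell}\min\{N_m,B\}\Big\},\quad
\text{IND: }\min\{N_m,\beta_{\ell_*}\}.
\]
Here $\ell_*$ is the least $j$ with $N_{j+1}>\beta_j$. If there is no such $j$, the IND benchmark is $N_m$.

For OV and SD, let $\ALG$ and $\OPT$ be the total cost and the benchmark, \emph{both divided by $k$}. For IND, fix a remaining agent $m$ and let them be its own cost and benchmark. Define
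\[
(s,T)=\begin{cases}
\big(S/k,\ \min\{(G-S)/k,B\}\big)&\text{for OV},\\
(S/k,\ b)&\text{for SD},\\
(0,\ b)&\text{for IND}.
\end{cases}
\]
Thus $T$ is the threshold of~\cite{W}, and $T\le b\le B$.

The policies of~\cite{W} buy by day $\lceil T\rceil$, and we consider the states that such policies can reach. In these states
\begin{equation}\label{eq:reach}
n<T,\qquad\text{and}\qquad N_{j+1}<\beta_j\ \text{ for all }j<\ell .
\end{equation}
Indeed, agent $j+1$ rented on its last day, when the threshold was at most $\beta_j$. This also gives $n<b$. For OV, renting on day $n$ means $n<B$ and $S+kn<G$, which is $n<T$. We also assume $b>1$. Otherwise $n=0$ and $G\le M$, and buying together at once has ratio $1$.

\begin{definition}[Competitive ratios]
Fix a state, an objective and a policy. Let $\CR$ be the supremum of $\E[\ALG]/\OPT$ over all instances consistent with the state. Such an instance is \emph{local} if, almost surely, every remaining agent who leaves before the last day $N_M$ holds a pass. Let $\LR$ be the supremum over local instances.
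\end{definition}

Local instances are those on which no departure forces a new threshold. Flat instances are local for every policy, and $\LR\le\CR$.

Although~\cite{W} defines $\CR$, it computes $\LR$. Its deterministic proofs assign a run with an early departure to the next state, and the linear programs for its Theorems~11--13 contain only flat instances. Its OV ratio also rises from $1.833$ at $\ell=0$ to $1.900$ at $\ell=4$ along one instance~\cite[Appendix~F]{W}, which a maximum over shrinking sets cannot do.

The next lemma contains what we need from the model. All proofs are in the appendices.

\begin{lemma}\label{lem}
Let $N_{\min}$ and $\bar N$ be the minimum and the mean of the remaining horizons.
\begin{enumerate}
\item[(i)] A remaining agent who buys on day $t$ pays at least $t-1+b$ in total, with equality if all $k$ agents buy together.
\item[(ii)] $\OPT\ge s+\min\{N_{\min},T\}$, with equality on flat instances.
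\item[(iii)] For OV and SD, $\OPT\le s+\min\{\bar N,T\}$.
\end{enumerate}
\end{lemma}

\section{Deterministic Policies for Multi-Agent Ski-Rental}\label{sec:det}

The \emph{threshold policy} buys together on day $\lceil T\rceil$ and recomputes $T$ when the state changes.

\begin{theorem}\label{thm:det}
For each of the three objectives, every deterministic policy has
\[
\LR\ \ge\ d:=1+\frac{b-1}{s+T}.
\]
If $T$ is an integer, the threshold policy has $\LR=d$ and is therefore optimal. For IND, every agent who leaves before the threshold policy buys has ratio $1$.
\end{theorem}

Substituting $(s,T)$ for OV, SD and IND gives, respectively,
\[
d=1+\frac{\min\{G,kB\}-k}{\min\{G,S+kB\}},\qquad
d=1+\frac{\min\{G,kB\}-k}{S+\min\{G,kB\}},\qquad
d=2-\frac1b .
\]
These are the ratios in Theorems~6, 7 and~8 of~\cite{W}. For IND, the purchase occurs at the least $\ell$ with $N_{\ell+1}\ge\beta_\ell$. This is $\ell_*$ unless $N_{\ell+1}=\beta_\ell$, when agent $\ell+1$ buys on its last day and does not have ratio $1$. The case distinction in their Theorem~8 should therefore use the weak inequality.

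\noindent\textbf{Integrality is needed.}
Optimality of $\lceil T\rceil$ is also asserted in~\cite{W} for fractional $T$. Take $(M,B,G)=(4,2,5)$ and $\ell=0$, so that $T=5/4$. For all three objectives, buying on day $2$ has ratio $9/5$ on the flat instance $N=2$. Buying on day $1$ has ratio at most $5/4$ on every instance.

\section{Randomized Policies for Multi-Agent Ski-Rental}\label{sec:rand}

Here $T$ need not be an integer. Put $\tau=\lceil T\rceil$, $\theta=T-\tau+1\in(0,1]$, $\lambda=1-1/b$, and
\begin{equation}\label{eq:c}
w_t=(b-\theta)\lambda^{\tau-1-t}\quad(n\le t<\tau),\qquad
c=\frac{s+n+b}{s+n+b-w_n}.
\end{equation}

\begin{theorem}\label{thm:rand}
For each of the three objectives, every randomized policy has $\LR\ge c$. Equality is attained by buying together on a random day $D\in\{n+1,\dots,\tau\}$, resampled when the state changes, with
\[
\Pr[D>t]=c\,(1-w_t/b)\qquad(n<t<\tau).
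\]
\end{theorem}

For integer $T$, the ratio and the distribution read
\[
c=\Big(1-\frac{b-1}{s+n+b}\,\lambda^{T-n-1}\Big)^{-1},\qquad
\Pr[D=t]=c\,\lambda^{T-t}\cdot
\begin{cases}\frac{s+n+1}{s+n+b},&t=n+1,\\[2pt] \frac1b,&n+1<t\le T.\end{cases}
\]
When $T=b$ these are exactly the ratio $g$ and the density $p_t$ of~\cite{W}. This gives their Theorem~12, their Theorem~11 when $T=b$, and their Theorem~13 when $n=0$. The lower bound uses only flat instances, so it covers the homogeneous problem as well. For fixed $M$ and a fixed state, $c\to e/(e-1)$ as $B\to\infty$, which is their Lemma~10.

\noindent\textbf{Correction for OV.}
The linear program in~\cite{W} charges $T$ per pass, although a pass costs $b$. Since $c$ increases with $b$, the ratio claimed there is unattainable whenever $T<b$. For example, take $(M,B,G)=(3,3,5)$ and the state $N_1=1$. Then $T=2$ and the claimed ratio is $7/5$, but the policy pays $8$ on $(1,2,2)$ against a benchmark of $5$. Here $c=8/5$.

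\noindent\textbf{Correction for IND.}
The ratio $h$ of~\cite{W} has $(T^2+n)/(T^2+Tn)$ in place of the leading $1$ in our formula for $c$. The two agree only when $n=0$. For $(M,B,G)=(3,3,6)$ and the state $N_1=1$, one gets $h=2$, although simply buying on day $3$ guarantees $5/3$ on all instances. Here $c=3/2$.

\section{Competitive Ratios over All Instances}\label{sec:all}

To pass from $\LR$ to $\CR$, it is argued in~\cite[Section~4.2]{W} that flat instances are the worst ones for a symmetric policy. This is not so, and Theorems~\ref{thm:det} and~\ref{thm:rand} cannot be strengthened by writing $\CR$ for $\LR$ throughout.

\begin{proposition}\label{prop:ex}
Let $(M,B,G)=(3,3,6)$ and $\ell=0$, so that $T=2$, $d=3/2$ and $c=4/3$. For OV and SD:
\begin{enumerate}
\item[(i)] Every symmetric deterministic policy has $\CR\ge9/5$, while an asymmetric one has $\CR=5/3$.
\item[(ii)] No randomized policy has $\CR\le4/3$.
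\end{enumerate}
\end{proposition}

Part (i) also refutes the deterministic symmetry lemma~\cite[Lemma~5]{W}. The randomized one~\cite[Lemma~9]{W} does hold over all instances.

\begin{proposition}\label{prop:sym}
For each objective and every randomized policy, some symmetric randomized policy has no larger $\CR$.
\end{proposition}

Moreover, the continuous analogues of $d$ and $c$ are achievable over all instances.

\begin{theorem}\label{thm:all}
For each objective there are a symmetric deterministic policy and a symmetric randomized policy with, respectively,
\[
\CR\le\hat d:=1+\frac{b}{s+T},\qquad
\CR\le\hat c:=\Big(1-\frac{b\,e^{-(T-n)/b}}{s+n+b}\Big)^{-1}.
\]
The optimal deterministic and randomized values of $\CR$ lie in $[d,d+1/b]$ and $[c,c+2/b]$.
\end{theorem}

In the initial state, $\hat d=2$ and $\hat c=e/(e-1)$.

\section{Conclusion}

Charging each agent the per-capita price of a pass reduces the state-by-state analysis of multi-agent ski-rental to two single-skier calculations. These prove the main result of~\cite{W} in its corrected form, for all three objectives and against all policies.

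\noindent\textbf{Future directions.}
We have not determined the exact optimum of $\CR$ within the intervals of Theorem~\ref{thm:all}. By Proposition~\ref{prop:ex}, an exact deterministic solution must sometimes be asymmetric.

\appendix

\section{Proof of the Main Result}\label{app:main}

\subsection{Proof of the Cost and Benchmark Bounds: Lemma~\ref{lem}}

A pass costs $B$, or $G$ divided among at most $k$ agents. This gives (i). For OV and SD, the departed agents have $N_j<B$, so
\begin{equation}\label{eq:opt}
\OPT=s+\min\Big\{T,\ \frac1k\sum_{m>\ell}\min\{N_m,B\}\Big\}.
\end{equation}
The average lies between $\min\{N_{\min},B\}$ and $\min\{\bar N,B\}$, and $T\le B$. This gives (ii) and (iii).

For IND, \eqref{eq:reach} excludes $\ell_*<\ell$, so $N_m\ge\OPT\ge\min\{N_m,b\}$. A flat instance with $N>b$ has $\ell_*=\ell$ and hence $\OPT=b$. This gives (ii). \qed

\subsection{Proof for Deterministic Policies: Theorem~\ref{thm:det}}

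\textbf{Lower bound.}
For OV and SD, let each agent leave at the end of the day on which it buys. For IND, let everyone leave at the end of the day on which agent $m$ buys. In both cases, end the season on day $L$ at the latest. The policy is deterministic, so this defines an instance. It is local, and for IND it is flat.

By Lemma~\ref{lem}, $\OPT\le s+v$, where $v=\min\{\bar N,T\}$. If for every $L$ one of the awaited purchases fails to occur, then $\ALG\ge L/k$ and the ratio is unbounded. Otherwise, for some $L$, Lemma~\ref{lem}(i) gives $\ALG\ge s+\bar N-1+b$, so
\[
\frac{\ALG}{\OPT}\ge\frac{s+v+b-1}{s+v}\ge1+\frac{b-1}{s+T}.
\]

\noindent\textbf{Upper bound.}
Take a local instance. If $N_{\min}<T$, an agent leaves without a pass, so the instance is flat and $\ALG=\OPT$. Otherwise $\ALG=s+T-1+b$ and $\OPT\ge s+T$.

Finally, if agent $m$ leaves before the purchase, then $N_{j+1}<\beta_j$ for all $j<m$, as in~\eqref{eq:reach}. Its IND benchmark is therefore $N_m$, which is what it paid. \qed

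\subsection{Proof for Randomized Policies: Theorem~\ref{thm:rand}}

\textbf{Lower bound.}
Draw a flat instance with $\Pr[N\ge t]=\lambda^{t-n-1}$ for $t>n$. Fix the policy's random choices and a remaining agent. Let $x\le\infty$ be the day on which this agent buys if nobody leaves. Its expected cost after day $n$ is at least
\[
\sum_{n<t<x}\lambda^{t-n-1}+b\,\lambda^{x-n-1}=b .
\]
Hence $\E[\ALG]\ge s+n+b$. By Lemma~\ref{lem}(ii) and the same identity with $x=\tau$,
\[
\E[\OPT]=s+n+\sum_{n<t<\tau}\lambda^{t-n-1}+\theta\lambda^{\tau-n-1}=s+n+b-w_n .
\]
Flat instances are local, so $\E[\ALG]\le\LR\cdot\E[\OPT]$. Thus $\LR\ge c$.

\noindent\textbf{Upper bound.}
Put $z_t=c(1-w_t/b)$ for $n\le t<\tau$, and $z_\tau=0$. The definition of $c$, the relation $w_{t-1}=\lambda w_t$ and the value $w_{\tau-1}=b-\theta$ give
\[
b(1-z_n)=(c-1)(s+n),\qquad
b(z_{t-1}-z_t)+z_t=\begin{cases}c,&n<t<\tau,\\ c\,\theta,&t=\tau.\end{cases}
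\]
Since $w_t$ increases and stays in $(0,b)$, we have $c>1$ and $1\ge z_n\ge\dots\ge z_{\tau-1}>0$. So $D$ is well defined and $\Pr[D=\tau]>0$. A local instance is therefore flat or has $N_{\min}\ge\tau$.

On a day $t$ with $n<t\le\min\{N_{\min},\tau\}$, each agent pays $b\Pr[D=t]+\Pr[D>t]$ in expectation. This equals $b(z_{t-1}-z_t)+z_t$, plus $b(1-z_n)$ when $t=n+1$. Nothing is paid later. Summing,
\[
\E[\ALG]=s+n+(c-1)(s+n)+c\big(\min\{N_{\min},T\}-n\big)\le c\cdot\OPT
\]
by Lemma~\ref{lem}(ii). \qed

\section{Proofs for Competitive Ratios over All Instances}

For $n<t\le N_M$, let $k_t$ be the number of agents active on day $t$, and put $b_t=\min\{G/k_t,B\}$.

\subsection{Proof of Randomized Symmetry: Proposition~\ref{prop:sym}}

Rename the remaining agents uniformly at random before running the policy. The benchmarks ignore names, so $\CR$ does not increase. The agents active on day $t$ are now interchangeable up to that day. Hence they have a common probability $x_t$ of holding a pass at its end, and $x_t$ depends only on the departures before day $t$. Put $x_n=0$.

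On day $t$, each active agent buys with probability $x_t-x_{t-1}\ge0$ and rents with probability $1-x_t$. It thus pays at least $b_t(x_t-x_{t-1})+1-x_t$ in expectation. Now draw $V$ uniformly from $(0,1)$ and buy together on the first day with $x_t\ge V$. Under this symmetric policy each agent pays exactly that amount. \qed

\subsection{Proof of the Counterexample: Proposition~\ref{prop:ex}}

The instances $(1,1,1)$, $(1,2,2)$ and $(1,5,5)$ have benchmarks $3$, $5$ and $6$. All three look alike on day $1$, and the last two look alike on day $2$. On $(1,5,5)$, a symmetric policy pays at least $6$ if it buys on day $1$, at least $9$ if it buys on day $2$, and at least $11$ otherwise.

(i) These three cases give ratios of at least $6/3$, $9/5$ and $11/6$ on the three instances, respectively. The asymmetric policy rents on day $1$, and then acts according to the number of agents left.
\begin{itemize}
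\item Three agents buy the group pass on day $2$. The ratio is $9/6$.
\item Of two agents, one buys individually on day $2$, and the other on day $3$ if still active. The ratio is at most $7/5$ without the second purchase, and $10/6$ with it.
\item A single agent buys on day $3$ if still active. The ratio is at most $7/5$.
\end{itemize}

(ii) Suppose $\CR\le4/3$. By Proposition~\ref{prop:sym} we may take the policy to be symmetric. Because of $(1,1,1)$, it buys on day $1$ with probability at most $1/3$. On $(1,5,5)$ it then pays at least $\frac13\cdot6+\frac23\cdot9=8$, the most it is allowed. So it buys by day $2$ almost surely, and pays $8>\frac43\cdot5$ on $(1,2,2)$, a contradiction. \qed

\subsection{Proof of the Upper Bounds: Theorem~\ref{thm:all}}

Represent the days $t=n+1,\dots,N_M$ by consecutive left-open intervals of lengths $1/b_t$, starting at $0$. On the interval of day $t$, let $P(u)$ be the contribution to $\ALG$ of buying together on that day. For OV and SD this is $k_tb_t/k$, which is nonincreasing. For IND it is $b_t$ while agent $m$ is active. Put $P(0)=b$, and $P=0$ elsewhere. The integral of $P$ over a day is the contribution of renting on that day. Let
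\[
\Phi(u)=\int_0^uP,\qquad a=\frac{T-n}{b}\le1-\frac nb .
\]
Given $U\in[0,a]$, buy together on the day whose interval contains $U$, or on day $n+1$ if $U=0$. This is an online policy, and
\begin{equation}\label{eq:clock}
\ALG\le s+n+\Phi(U)+P(U).
\end{equation}

\noindent\textbf{Step 1: $\OPT\ge s+n+\Phi(a)$.}
For OV and SD, $P\le b$ gives $n+\Phi(a)\le T$. Each day has length at least $1/B$ and $a\le(B-n)/B$, so only days up to $B$ contribute to $\Phi(a)$. Hence $n+\Phi(a)\le\frac1k\sum_{m>\ell}\min\{N_m,B\}$, and~\eqref{eq:opt} applies.

For IND, clearly $n+\Phi(a)\le N_m$. If $\ell_*$ exists, put $\beta=\beta_{\ell_*}\ge b$. The days up to $N_{\ell_*+1}>\beta$ have $b_t\le\beta$, so their total length exceeds $1-n/\beta\ge a$. Thus $P\le\beta$ on $[0,a]$, and $n+\Phi(a)\le n+a\beta\le\beta$.

\noindent\textbf{Step 2: deterministic policies.}
For OV and SD take $U=a$. Since $P$ is nonincreasing,
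\[
P(a)\,\frac{s+T}{b}=P(a)\,\frac{s+n}{b}+aP(a)\le s+n+\Phi(a)\le\OPT ,
\]
and~\eqref{eq:clock} gives $\CR\le\hat d$. For IND use the threshold policy. Agent $m$ either has ratio $1$ or buys in a state with some price $b'$. In the second case it pays $\lceil b'\rceil-1+b'<2b'$ against a benchmark of at least $b'$, and $\hat d=2$.

\noindent\textbf{Step 3: randomized policies.}
Give $U$ the density $\hat c\,e^{u-a}$ on $(0,a]$. Place the remaining mass, $1-\hat c+\hat c\,e^{-a}=(\hat c-1)(s+n)/b\ge0$, at $0$. Since $(e^u\Phi)'=e^u(\Phi+P)$ piecewise, \eqref{eq:clock} gives
\[
\E[\ALG]\le s+n+(\hat c-1)(s+n)+\hat c\,\Phi(a)\le\hat c\cdot\OPT .
\]

\noindent\textbf{Step 4: the gaps.}
The lower bounds $d$ and $c$ follow from $\CR\ge\LR$. As $s+T\ge b$, we have $\hat d-d\le1/b$. The same inequality gives $e^a(s+n+b)/b\ge1+a+(s+n)/b\ge2$, so $\hat c\le2$.

Finally, $w_n/b=\prod_i(1-y_i)$ for numbers $y_i\in(0,1/b]$ with sum $a\le1$. Replacing one factor at a time by $e^{-y_i}$ gives
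\[
0\le e^{-a}-\frac{w_n}{b}\le\sum_i\frac{y_i^2}{2}\le\frac1{2b}.
\]
Hence $0\le1/c-1/\hat c\le1/(2b)$, and $\hat c-c\le2/b$. \qed

\end{document}
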